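# A Dynamic-Range Law for Two-Layer Associative Memories with Monotone Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-layer associative memory with tied weights is stable whenever its hidden units are monotone. This paper determines what that guarantee costs in capacity. Consider $N$ bipolar neurons and monotone Lipschitz hidden units whose dynamic range, the ratio of peak gain to mean gain, is at most $D$. With high probability, such a network can recall at most $O(ND\log^2(ND))$ random patterns in one step, even if only single-bit errors must be corrected. Recall here means exact recall of all the patterns. The bound holds for any number of hidden units, arbitrary real weights, and every learning rule. It is attained up to the logarithmic factor for all $D$ between a constant and $e^{cN}$. Consequently, monotone polynomial units of odd degree $q\ge3$ have one-step capacity $N^{(q+1)/2}$ up to logarithms, rather than the commonly quoted $N^q$. For these units, allowing $T$ iterations raises the bound by a factor of at most $T^2$, up to logarithms. For pure or rectified powers of degree $q\ge5$, the bound $N^{(q+1)/2}$ holds up to logarithms even with an unlimited number of sequential updates.

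## I. INTRODUCTION

The capacity of the Hopfield memory [1] can be raised greatly by passing the correlations between the state and the stored patterns through a nonlinearity. Chiueh and Goodman [2] described this family of two-layer networks, the recurrent correlation associative memories (RCAM's). They proved that a monotone nonlinearity makes an RCAM stable under both synchronous and sequential updates, and that an exponential one gives exponential capacity. They also estimated that an exponential circuit with limited dynamic range supports only a capacity proportional to that range, and read this as a sign that a single component limits the whole memory.

That estimate concerns one nonlinearity and one design, in which each pattern is copied into one hidden unit. It leaves open whether a better design can escape the limit. One could use far more hidden units than patterns, give each its own characteristic, and optimize all the weights. The question also applies to the additive two-layer model of Krotov and Hopfield [3], whose stability likewise rests on monotone activations and whose capacity is stated in terms of the degree of the activation and the number of hidden units.

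The known results do not answer it. The analyses of high-order memories [4]–[6], of exponential memories [7], [8], and of the choice of weighting function [9] assume that the weights are built directly from the patterns. Upper bounds valid for all learning rules usually count parameters [10], [11] or pack spheres [12]. The first kind becomes vacuous as the hidden layer grows, and the second is exponential in $N$ for all devices. A linear hidden layer collapses to a Hopfield network (see, e.g., [13]), but we know of no earlier bound that limits a nonlinear hidden layer of arbitrary width by the quality of its units.

This paper proves such a bound and shows that it is nearly tight. Section II defines the model and computes the dynamic range of the usual units. Section III derives the energy that an update must release. Section IV proves the main result, that the one-step capacity for random patterns is $ND$ up to logarithms, whatever the width and the weights. Section V gives bounds for iterated recall. Section VI applies the results to high-order memories, and shows that the capacity $N^q$ and the monotonicity condition, which appear together in [2] and [3], are incompatible with one-step error correction.

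The obstruction is self-coupling, which has long been known to shrink basins of attraction in linear networks [14]. The new point is that neither width nor training can cancel it. Our argument reduces a wide layer to a single unit by linearity, as is done in norm-based generalization bounds [15]. No norm constraint is needed here, because each unit's self-coupling grows in proportion to its signal.

Throughout, $N\ge2$, and the patterns $u^{(1)},\dots,u^{(M)}$ are independent and uniform on $\{-1,+1\}^N$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts such as $q$ or $\kappa$ indicate dependence on a parameter.

## II. A MODEL FOR MONOTONE TWO-LAYER MEMORIES

A network consists of a bias $b\in\mathbb R^N$ and finitely many hidden units. Unit $l$ has a nonzero weight vector $w_l\in\mathbb R^N$ and a weighting function $f_l$, which includes any threshold or gain. The field at a state $x\in\{-1,+1\}^N$ is

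$$h(x)=b+\sum_l f_l(\langle w_l,x\rangle)\,w_l. \tag{1}$$

A *step* replaces $x_i$ by $\operatorname{sgn}h_i(x)$, with $\operatorname{sgn}0=+1$, for all $i$ in some set of neurons. The step is *synchronous* if the set contains all neurons, and *sequential* if it contains one. The RCAM is the case $b=0$, $w_k=u^{(k)}$.

We call the network *monotone* if each $f_l$ is nondecreasing and Lipschitz on its input range $[-\|w_l\|_1,\|w_l\|_1]$. For a unit $(w,f)$, let $t=\langle w,x\rangle$ with $x$ uniform. The *peak gain* is the Lipschitz constant of $f$ on the input range. The *mean gain* is $\mathbb E[tf(t)]/\|w\|_2^2$, the slope of the best linear fit to $f(t)$. It lies between the least and greatest slopes of $f$, and it is positive unless $f$ is constant on the range. Constant units are absorbed into $b$. The *dynamic range* of any other unit is

$$D_l=\frac{\text{peak gain}}{\text{mean gain}}\ \ge\ 1. \tag{2}$$

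Let $\mathcal L$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$ that vanish at $0$. Rescale each unit, move its constant part into $b$, and continue its weighting function as a constant beyond each end of the range. This gives the *normal form*

$$h(x)=b+\sum_l K_l f_l(\langle w_l,x\rangle)\,w_l,\qquad K_l>0,\quad \|w_l\|_2=1,\quad f_l\in\mathcal L, \tag{3}$$

in which $G_l:=\mathbb E[tf_l(t)]=1/D_l$.

For a unit vector $w$, put $\ell=\|w\|_1\in[1,\sqrt N]$. The input $t$ is symmetric, with $\mathbb Et^2=1$, $\mathbb Et^4\le3$, and $\Pr[|t|>z]\le2e^{-z^2/2}$. The Paley–Zygmund inequality gives $\Pr[|t|\ge3/4]\ge1/16$. Hence every nondecreasing $f$ satisfies

$$\mathbb E[tf(t)]=\tfrac12\,\mathbb E\big[t\,(f(t)-f(-t))\big]\ \ge\ \tfrac1{50}\big(f(3/4)-f(-3/4)\big). \tag{4}$$

### A. Linear, Sigmoid, and Rectifying Units

Linear units have dynamic range 1. By (4), the unit $\tanh(\langle w,x\rangle-\theta)$ has bounded dynamic range when $\|w\|_2$ and $|\theta|$ are bounded.

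Consider a rectifier $(t-\theta)_+$ with $\|w\|_2=1$, and let $p=\Pr[t\ge\theta+1]$. Its mean gain is at least $p$ if $\theta\ge0$, and at least $1/2$ if $\theta\le0$. Its dynamic range is therefore at most $2/p$, and at most 2 when $\theta\le0$.

### B. High-Order Units

Let $\|w\|_2=1$, and let $f$ be a nonconstant polynomial of degree at most $q$ that is nondecreasing on $[-\ell,\ell]$. Put $m=\max_{|s|\le1/2}f'(s)$. By equivalence of norms, the coefficients of $f'$ are at most $C_qm$ in absolute value. Thus $f'(s)\le C_qm(1+|s|)^{q-1}$, and $f'\ge m/2$ on some subinterval of $[-1/2,1/2]$ of length $c_q$. By (4) and the tail bound, the mean gain lies between $c_qm$ and $C_qm$. In normal form,

$$D_l\le C_qN^{(q-1)/2},\qquad f'\ge c_qG\ \text{ on a subinterval of }[-\tfrac12,\tfrac12]\text{ of length }c_q. \tag{5}$$

A *power unit* of degree $q$ has as its weighting function a positive multiple of $t_+^q$, or of $t^q$ when $q$ is odd. Since $1\le\mathbb E|t|^{q+1}\le C_q$, it satisfies (5) and also

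$$D_l\le2q\,\ell^{\,q-1},\qquad f'\ge c_qG\ \text{ on }[\tfrac14,\ell]. \tag{6}$$

### C. Exponential Units

Let $f(t)=a^t=e^{\beta t}$ with $a>1$, and let $|w_i|\le1$ for all $i$. Then

$$\mathbb E[te^{\beta t}]=\prod_j\cosh(\beta w_j)\,\sum_iw_i\tanh(\beta w_i),$$

and the sum is at least $\|w\|_2^2\tanh\beta$. Therefore

$$D_l\le\frac{\beta}{\tanh\beta}\left(\frac{2}{1+a^{-2}}\right)^N, \tag{7}$$

with equality for bipolar weights. When $a^N$ is held fixed and $N\to\infty$, the right side tends to $a^N$. This is the dynamic range used in [2], so (2) extends that notion to arbitrary units.

## III. THE ENERGY RELEASED BY AN UPDATE

For $f\in\mathcal L$, let $g(s)=\int_0^sf$ and define

$$B_f(s,s')=g(s')-g(s)-f(s)(s'-s)=\int_{\min(s,s')}^{\max(s,s')}f'(\theta)\,|s'-\theta|\,d\theta\ \ge0. \tag{8}$$

For a network in normal form, put $F(x)=\langle b,x\rangle+\sum_lK_l\,g_l(\langle w_l,x\rangle)$. The energy is $-F$. The next lemma is the stability argument of [2] with its remainder term kept.

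**Lemma 1:** Every step $x\to x'$ satisfies

$$F(x')-F(x)\ \ge\ \sum_lK_l\,B_{f_l}\big(\langle w_l,x\rangle,\langle w_l,x'\rangle\big). \tag{9}$$

*Proof:* The left side minus the right side equals $\sum_ih_i(x)(x_i'-x_i)$, and each term is nonnegative. ∎

Monotonicity is also necessary if a device is to guarantee stability for all weights, thresholds, and biases. Suppose $f(s)>f(s')$ with $s<s'$. Take one neuron and one hidden unit with weight $w=(s'-s)/2$, shift the unit's input by $(s+s')/2$, and set $b=-w(f(s)+f(s'))/2$. The field always opposes the state, so the neuron oscillates.

Fix an integer $1\le r\le N/2$ and put $\rho=r/N$. Given a pattern $u$, let $\mathbb E_r$ denote the average over all cues $x$ at Hamming distance $r$ from $u$. For a unit vector $w$ and $f\in\mathcal L$, write $t=\langle w,u\rangle$, $s=\langle w,x\rangle$, and $G=\mathbb E[tf(t)]\le1$. Define three nonnegative functions of $u$:

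$$P=tf(t),\qquad Q=\frac{\mathbb E_rB_f(t,s)}{2\rho},\qquad R=\frac{\mathbb E_rB_f(s,t)}{2\rho}. \tag{10}$$

From (8) and $\mathbb E_r(t-s)=2\rho t$, we obtain

$$\begin{aligned}
\mathbb E_r[g(t)-g(s)]&=2\rho\,(P-Q),\\
\mathbb E_r[(t-s)(f(t)-f(s))]&=2\rho\,(Q+R),\\
\mathbb E_r[(t-s)f(s)]&=2\rho\,(P-Q-R).
\end{aligned} \tag{11}$$

If $u$ is uniform, the pair $(u,x)$ is exchangeable. The first identity then gives $\mathbb EP=\mathbb EQ$, and exchangeability gives $\mathbb EQ=\mathbb ER$. Thus

$$\mathbb EP=\mathbb EQ=\mathbb ER=G. \tag{12}$$

The last line of (11) measures how hard the unit pushes a cue toward $u$. Its mean is $-2\rho G$, so a monotone unit on average *resists* error correction. A unit can help only if it fits the particular patterns well enough to reverse this sign.

## IV. THE CAPACITY AND THE DYNAMIC RANGE

We say that $u$ is *recalled from distance $r$ in $T$ steps* if, from every state at distance $r$, some sequence of at most $T$ steps leads to $u$. The neurons to be updated may be chosen in the most favorable way. For $r=T=1$, the definition asks only that a single wrong bit be corrected when it is updated. This is necessary for any recall of single errors that never spoils a correct bit, however long it takes. Some error correction has to be required, since $h(x)=x$ makes every state a fixed point.

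The key fact is that (12) remains nearly true on the sample, for all units at once.

**Lemma 2:** There are absolute constants $C_0,\xi_0>0$ with the following property. Let $0<\xi\le\xi_0$ and $M\ge C_0N\xi^{-1}\log(1/\xi)\log(N/\xi)$. With probability at least $1-e^{-N}$, every set $J\subseteq\{1,\dots,M\}$ that omits at most $\xi M/\log(1/\xi)$ indices carries weights $\lambda_k\ge0$ such that

$$\sum_{k\in J}\lambda_k\ge\tfrac12,\qquad\sum_{k\in J}\lambda_ku^{(k)}=0,$$

and such that $\widehat Y:=\sum_{k\in J}\lambda_kY(u^{(k)})$ satisfies

$$|\widehat Y-G|\le C_0\big(\sqrt{\xi G}+\xi\big) \tag{13}$$

for all $1\le r\le N/2$, all unit vectors $w$, all $f\in\mathcal L$, and all $Y\in\{P,Q,R\}$.

*Proof:* See Appendix I. ∎

For $X\ge1$, write

$$\Psi(X)=NX\log(2X)\log(NX).$$

**Theorem 3:** Let $D\ge1$ and $M\ge C\,\Psi(D)$. With probability at least $1-e^{-N}$, the following holds for every monotone network whose units have dynamic range at most $D$, and for every $1\le r\le N/2$. More than $cM/(D\log 2D)$ of the patterns are not recalled from distance $r$ in one step.

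The network may have any number of hidden units and may be chosen after the patterns are seen.

*Proof:* Apply Lemma 2 with $\xi=c_1/D$. Choose the absolute constant $c_1\le\xi_0$ so small that the right side of (13) is at most $G/4$ whenever $G\ge1/D$. Let $J$ be the set of recalled patterns, and suppose that it omits at most $\xi M/\log(1/\xi)$ indices.

If $h$ is constant, every recalled pattern equals $\operatorname{sgn}b$, which contradicts $\sum\lambda_ku^{(k)}=0$. So the normal form (3) has at least one unit.

Let $k\in J$ and let $x$ be at distance $r$ from $u^{(k)}$. Every wrong bit of $x$ is corrected when updated, so $\langle h(x),u^{(k)}-x\rangle\ge0$. Average over $x$ and sum with the weights $\lambda_k$. The bias contributes $2\rho\langle b,\sum\lambda_ku^{(k)}\rangle=0$. By (11) and (13),

$$0\ \le\ 2\rho\sum_lK_l\big(\widehat P_l-\widehat Q_l-\widehat R_l\big)\ \le\ 2\rho\sum_lK_l\big(\tfrac54-\tfrac34-\tfrac34\big)G_l\ <\ 0.$$

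This contradiction proves the theorem. ∎

The bound is attained up to the logarithms, with a linear attraction radius and only $M+N$ hidden units.

**Theorem 4:** For each $0<\rho_0<1/4$ there is $c=c(\rho_0)>0$ with the following property. Let $1/c\le D\le e^{cN}$ and $M\le cND$. With probability tending to 1 as $N\to\infty$, there is a monotone network with at most $M+N$ units, each of dynamic range at most $D$, in which one synchronous step maps every state within distance $\rho_0N$ of a pattern to that pattern.

*Proof:* Put $\mu=1/2-2\rho_0$ and $A=\sum_ku^{(k)}u^{(k)\mathsf T}$. If $c\le\mu^2/8$, Hoeffding's inequality shows that all pairwise correlations of the patterns are at most $\mu N$, except with probability $M^2e^{-\mu^2N/2}\to0$. Also, $\|A\|\le C(M+N)$ except with probability $2e^{-N}$ [16, Theorem 4.4.5].

For each pattern, use a unit with weight $u^{(k)}$ and

$$f(t)=t+(D-1)(t-N/2)_+.$$

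Its slopes lie in $[1,D]$, so its dynamic range is at most $D$. Write the positive semidefinite matrix $\|A\|I-A$ as $\sum_{j\le N}v_jv_j^{\mathsf T}$, and add a unit $f(t)=t$ for each nonzero $v_j$.

Let $x$ be within distance $\rho_0N$ of $u^{(k)}$. Its correlation with any other pattern is at most $\mu N+2\rho_0N=N/2$. Hence

$$h(x)=\|A\|\,x+(D-1)\big(\langle u^{(k)},x\rangle-N/2\big)u^{(k)}.$$

The coefficient of $u^{(k)}$ is at least $(D-1)\mu N$. For small $c$ this exceeds $2CcND\ge\|A\|$, so $\operatorname{sgn}h(x)=u^{(k)}$. ∎

The same construction shows that monotonicity causes the limit. Replace the added units by decreasing linear units that realize $-A$. The term $\|A\|x$ disappears, and $e^{cN}$ patterns are recalled for any $D>1$.

Combined with Section II, Theorem 3 has the following consequences for one-step recall of all the patterns, at any width.

- Rectifiers without thresholds, and sigmoids with bounded weight norms and thresholds, store $O(N\log N)$ patterns.
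- Suppose every rectifier exceeds its threshold by one standard deviation on at least a fraction $p$ of the states. Then the capacity is $O((N/p)\log^2(N/p))$. High capacity therefore requires highly selective units.
- Exponential units with $|w_i|\le1$ and fixed base $a$ store at most $N^{O(1)}(2/(1+a^{-2}))^N$ patterns. This is the exponential order of the formula in [2, Theorem 3] at zero radius.

## V. THE CAPACITY UNDER ITERATED RECALL

A trained network might correct an error indirectly, by first moving to states where its units have low gain. Lemma 2 limits this strategy as well. By (11) and (13), the patterns lie on average only slightly below their cues in energy, and by Lemma 1 every step uses up part of the difference.

We say that $u$ is *recalled sequentially* if, from each state at distance 1, some sequence of sequential steps of any length leads to $u$. The *density* of a unit is $\sigma=\|w\|_1^2/(N\|w\|_2^2)$. It equals 1 for bipolar weights.

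**Theorem 5:** Let $D,T\ge1$ and $0<\kappa\le1$. In each case below, with probability at least $1-e^{-N}$, no monotone network of the stated kind recalls all $M$ patterns in the stated sense. Conditions on $f_l$ refer to the normal form and hold almost everywhere.

(a) *Recall in $T$ steps, from any distance $1\le r\le N/2$.* Every $D_l\le D$, and $M\ge C\,\Psi(D^3T^2)$.

(b) *Recall in $T$ steps, from any distance $1\le r\le N/2$.* Every $D_l\le D$, each unit has $f_l'\ge\kappa G_l$ on some subinterval of $[-1/2,1/2]$ of length $\kappa$, and $M\ge C_\kappa\Psi(DT^2)$.

(c) *Sequential recall.* Every $D_l/\sigma_l^2\le D$, each unit has $f_l'\ge\kappa G_l$ on $[1/4,\|w_l\|_1]$, and $M\ge C_\kappa\Psi(D)$.

(d) *Sequential recall.* Each unit has $1/D\le f_l'\le1$ on its input range, and $M\ge C\,\Psi(D^2)$.

*Proof:* We outline the argument here and give the details in Appendix II. A path of $T$ steps can reduce the energy that it releases by splitting a displacement into small pieces, and the Cauchy–Schwarz inequality limits this saving. A sequential path may be arbitrarily long, but the net change in a unit's input is a sum over at most $N$ distinct neurons. Leaving a region of high gain therefore costs about $1/N$, which for dense weights is comparable to the cost of flipping the wrong bit directly. ∎

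In particular, by (d), leaky rectifiers with a fixed slope ratio recall $O(N\log N)$ patterns sequentially, whatever their number, weights, and thresholds.

## VI. THE CAPACITY OF HIGH-ORDER MEMORIES

**Theorem 6:** Fix an integer $q\ge2$. Statements (a) and (b) each hold with probability at least $1-e^{-N}$. Statements (c) and (d) hold with probability tending to 1 as $N\to\infty$.

(a) Let $M\ge C_qT^2N^{(q+1)/2}\log^2(NT)$. No monotone network of polynomial units of degree at most $q$, or of power units of degree $q$, recalls all the patterns in $T$ steps from any distance $1\le r\le N/2$.

(b) Let $M\ge C_qN^{(q+1)/2}\log^2N$. If $q\ge5$, no network of power units of degree $q$ recalls all the patterns sequentially. For bipolar weights this holds for every $q\ge2$.

(c) Let $M\le c_qN^{(q+1)/2}$. In the RCAM with $f(t)=t_+^q$, or with $f(t)=t^q$ for odd $q$, one synchronous step maps every state within distance 1 of a pattern to that pattern.

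(d) Let $\eta>0$ and $M\le N^{q-\eta}$. The conclusion of (c) holds for the nonmonotone weighting function $f(t)-\gamma t$, where $\gamma$ is the mean gain of the units in (c).

*Proof:* Part (a) follows from (5) and Theorem 5(b). For part (b), we have $\sigma=\ell^2/N$, so (6) gives

$$D_l/\sigma_l^2\le2qN^2\ell^{\,q-5}.$$

This is at most $2qN^{(q-1)/2}$ if $q\ge5$ or if $\ell=\sqrt N$. Now apply Theorem 5(c).

For part (c), let $x$ be $u^{(k)}$ with at most one prescribed bit flipped. Then $x$ is independent of the other patterns. Given $x$, the terms $u_i^{(j)}f(\langle u^{(j)},x\rangle)$ with $j\ne k$ are independent. Each has mean $\gamma x_i$, where $\gamma\le C_qN^{(q-1)/2}$, and $L^p$ norm at most $C_{p,q}N^{q/2}$. Hence

$$h_i(x)=u_i^{(k)}f(\langle u^{(k)},x\rangle)+(M-1)\gamma x_i+Z,$$

where $\|Z\|_p\le C_{p,q}\sqrt M\,N^{q/2}$ by the Marcinkiewicz–Zygmund inequality.

Fix $\varepsilon>0$ and take $p$ large. Markov's inequality and a union bound give $|Z|\le\sqrt M\,N^{q/2+\varepsilon}$ for all of the polynomially many triples $(k,x,i)$, with probability tending to 1. The first term of $h_i$ has magnitude $(1-o(1))N^q$. The second is at most $N^q/2$ in magnitude when $c_q$ is small. The third is $o(N^q)$ when $\varepsilon<(q-1)/4$. This proves (c).

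In part (d), subtracting $\gamma t$ removes the second term, preserves the moment bounds, and changes the first term by $o(N^q)$. Taking $\varepsilon<\eta/2$ completes the proof. ∎

For a fixed odd degree $q\ge3$, the plain RCAM is therefore within a factor $O(\log^2N)$ of the best one-step capacity that any monotone polynomial network can reach.

Model A of [3] with fast hidden units is $\tau\dot v=-v+h(\operatorname{sgn}v)$. Its signs move by sequential steps as long as no two currents cross zero at the same instant. For an energy of even degree $n\ge6$, Theorem 6(b) thus limits error correction along such trajectories to $O(N^{n/2}\log^2N)$ patterns. The estimate $N^{n-1}$ belongs to the rule of [6], which compares the energies of neighboring states and has no self-coupling. It does not carry over to error correction by the two-layer dynamics.

## VII. CONCLUSION

When a two-layer memory owes its stability to monotone hidden units, its one-step capacity for random patterns is at most the number of neurons times the dynamic range of its best unit, up to logarithms. This bound is attained from constant up to exponential dynamic ranges. Neither adding units nor training them can substitute for dynamic range. The limit that Chiueh and Goodman observed in one circuit is thus a property of the whole architecture. For high-order memories, it lowers the capacity exponent from $q$ to $(q+1)/2$.

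The results have three restrictions. First, they concern exact recall of all or nearly all patterns. This matters because a neuron clamped by its bias can serve as a threshold for the hidden units, an effect that (2) does not register. Second, they concern random patterns, and do not conflict with the exponential capacities available for structured ones [17]. Third, we have not bounded the capacity when an unlimited number of synchronous steps is allowed. It also remains open whether the logarithmic factors and the losses in Theorem 5 are necessary.

## APPENDIX I

*Proof of Lemma 2:* Put $L^2=4\log(1/\xi)$ and $\Lambda=1+L^2$. For small $\xi_0$, the hypothesis gives

$$\xi M/\Lambda\ \ge\ (C_0/5)\,N\log(N/\xi). \tag{14}$$

The constants $C$ below do not depend on $C_0$ or $\xi_0$.

We use Talagrand's inequality in the following form [18]. Consider a countable class of functions with values in $[0,\Lambda]$ and variances at most $v$. Let $Z$ be the supremum over the class of the absolute difference between the mean and the empirical mean of $M$ independent samples. Then, for $y>0$,

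$$\Pr\Big[Z>2\,\mathbb EZ+C\sqrt{vy/M}+C\Lambda y/M\Big]\le e^{-y}. \tag{15}$$

Our functions are defined on a finite set, so we may pass to countable dense subclasses. The localization by the size of the mean in Step 3 is a standard device [19]. In Steps 1–3, the vector $w$, the distance $r$, and the choice of $Y\in\{P,Q,R\}$ are fixed.

*Step 1: Pointwise bounds.* If $S$ is the set of flipped bits, then $t-s=2\sum_{i\in S}w_iu_i$. Therefore

$$\mathbb E_r(t-s)^2=4\rho+4\,\frac{r(r-1)}{N(N-1)}\,(t^2-1)\le4\rho\,(1+t^2).$$

Both $B_f(t,s)$ and $B_f(s,t)$ are at most $(t-s)^2/2$, and $P\le t^2$. Hence

$$0\le Y\le1+t^2. \tag{16}$$

By (8), we can write

$$Y(u)=\int_{-\sqrt N}^{\sqrt N}f'(\theta)\,y_\theta(u)\,d\theta$$

with a kernel $y_\theta\ge0$ that does not depend on $f$. For $P$, the kernel is $|t|$ when $\theta$ lies between $0$ and $t$, and zero otherwise. For $Q$ and $R$, it is at most $\mathbb E_r|t-s|/(2\rho)\le\sqrt{(1+t^2)/\rho}$. Since $\rho\ge1/N$, in all cases

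$$0\le y_\theta\le\sqrt{N(1+t^2)}. \tag{17}$$

*Step 2: Large inputs.* Let $V=(1+t^2)\mathbf 1\{|t|>L\}$. Integration by parts with the tail bound gives

$$\mathbb E\big[e^{t^2/4}\mathbf 1\{|t|>L\}\big]\le4e^{-L^2/4}=4\xi.$$

Thus $\mathbb Ee^{V/4}\le1+6\xi$. It follows that $\mathbb EV\le24\xi$. By Markov's inequality,

$$\frac1M\sum_kV(u^{(k)})\le28\,\xi \tag{18}$$

except with probability $e^{-\xi M}$.

*Step 3: All weighting functions at once.* Let $Y^\circ$ and $y_\theta^\circ$ be $Y$ and $y_\theta$ multiplied by $\mathbf 1\{|t|\le L\}$. Then $0\le Y^\circ\le\Lambda$ and $0\le Y-Y^\circ\le V$. For $\Gamma\ge\xi$, put

$$Z_\Gamma=\sup_{f\in\mathcal L,\ G\le\Gamma}\Big|\frac1M\sum_kY^\circ(u^{(k)})-\mathbb EY^\circ\Big|.$$

Let $\mu_\theta=\mathbb Ey_\theta^\circ$, and let $d_\theta$ be the empirical mean of $y^\circ_\theta$ minus $\mu_\theta$. Values of $\theta$ with $\mu_\theta=0$ have $d_\theta=0$ and are ignored. By (17), $\mathbb Ed_\theta^2\le\mu_\theta\sqrt{N\Lambda}/M$.

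We have $0\le f'\le1$, and (12) gives $\int f'\mu_\theta\,d\theta=\mathbb EY^\circ\le\Gamma$. The Cauchy–Schwarz inequality yields

$$\Big|\int f'(\theta)\,d_\theta\,d\theta\Big|\le\Big(\Gamma\int_{-\sqrt N}^{\sqrt N}\frac{d_\theta^2}{\mu_\theta}\,d\theta\Big)^{1/2}.$$

The right side does not depend on $f$. Taking expectations and using (14),

$$\mathbb EZ_\Gamma\le\big(2\Gamma N\sqrt\Lambda/M\big)^{1/2}\le\sqrt{\Gamma\xi}.$$

Apply (15) with $v=\Lambda\Gamma$ and $y=\xi M/\Lambda$. This gives $Z_\Gamma\le C\sqrt{\Gamma\xi}$ except with probability $e^{-\xi M/\Lambda}$.

Do this for $\Gamma=2^j\xi$ with $0\le j\le\lceil\log_2(1/\xi)\rceil$. For each $f$, one of these values satisfies $G\le\Gamma\le2G+\xi$. Together with Step 2, we obtain

$$\Big|\frac1M\sum_{k=1}^MY(u^{(k)})-G\Big|\le C\big(\sqrt{\xi G}+\xi\big)\quad\text{for all }f\in\mathcal L. \tag{19}$$

For every set $J$ allowed in the lemma, (16) and (18) also give

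$$\frac1M\sum_{k\notin J}Y(u^{(k)})\le\frac{\Lambda\xi}{\log(1/\xi)}+28\,\xi\le C\xi. \tag{20}$$

*Step 4: All weight vectors at once.* Let $\delta=\xi/N^2$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^N$ points. Take a union bound over the net, the distances $r$, the three choices of $Y$, and the values of $\Gamma$. By (14), if $C_0$ is large, then (19) and (20) hold throughout the net with probability at least $1-e^{-N}/2$.

Moving $w$ by $\delta$ moves every input by at most $\delta\sqrt N$. On $[-\sqrt N,\sqrt N]$, the function $tf(t)$ is $2\sqrt N$-Lipschitz, and so is $B_f$ in each argument. Hence $P$ and $G$ change by at most $2N\delta$, while $Q$ and $R$ change by at most $4N\delta/(2\rho)$. All these changes are at most $2\xi$. So (19) and (20) hold for every unit vector $w$, with a larger $C$.

*Step 5: Removing the bias.* Let $m=M^{-1}\sum_{k\in J}u^{(k)}$. Hoeffding's inequality on a $1/2$-net of the sphere shows that

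$$\Big\|\frac1M\sum_{k=1}^Mu^{(k)}\Big\|_2\le C\sqrt{N/M}\le C\sqrt\xi$$

with probability at least $1-e^{-N}/2$. Using $|t|\le1+t^2$ and (20) with $P=t^2$, the omitted indices contribute at most $C\xi$ in every direction. Thus $\|m\|_2\le C\sqrt\xi$.

Next take $f(t)=\max(-1,\min(t,1))$. For this function $P\le|t|$, and $G\ge3/100$ by (4). If $\xi_0$ is small, (19) and (20) give

$$\frac1M\sum_{k\in J}|\langle w,u^{(k)}\rangle|\ge\frac1{50}\quad\text{for every unit vector }w.$$

The left side is the support function of the convex set $\{M^{-1}\sum_{k\in J}z_ku^{(k)}:|z_k|\le1\}$. This set therefore contains the ball of radius $1/50$ about the origin. By scaling, there are numbers $z_k$ with

$$|z_k|\le50\|m\|_2\le C\sqrt\xi,\qquad\frac1M\sum_{k\in J}z_ku^{(k)}=-m.$$

Set $\lambda_k=(1+z_k)/M$. Then $\sum\lambda_ku^{(k)}=0$, and for small $\xi_0$ the weights are nonnegative and sum to at least $1/2$.

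Since $Y\ge0$, replacing $1/M$ by $\lambda_k$ changes the sum over $J$ by at most

$$C\sqrt\xi\,\big(G+\sqrt{\xi G}+\xi\big).$$

Because $G\le1$, this is at most $C(\sqrt{\xi G}+\xi)$. Together with (19) and (20), this proves (13). ∎

## APPENDIX II

*Proof of Theorem 5:* Apply Lemma 2 with $J=\{1,\dots,M\}$ and with the value of $\xi$ specified in each case below. The assumed lower bound on $M$ permits that value.

Suppose that all patterns are recalled. As in Theorem 3, the network has at least one nonconstant unit. For each pattern and each cue, fix a path from the cue to the pattern. Let $W_l$ be the sum of $B_{f_l}$ over the steps of that path, and put

$$\overline W_l=\sum_k\lambda_k\,\mathbb E_rW_l,\qquad e_l=C_0\big(\sqrt{\xi G_l}+\xi\big).$$

By Lemma 1, (11), (13), and $\sum\lambda_ku^{(k)}=0$,

$$\sum_lK_l\overline W_l\le\sum_k\lambda_k\,\mathbb E_r\big[F(u^{(k)})-F(x)\big]=2\rho\sum_lK_l\big(\widehat P_l-\widehat Q_l\big)\le4\rho\sum_lK_le_l.$$

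We reach a contradiction by showing that every unit satisfies

$$\overline W>4\rho\,e. \tag{21}$$

The index $l$ is dropped from now on.

*Cases (a) and (b).* Suppose that $\varphi\in\mathcal L$ and $\alpha>0$ satisfy $f'\ge\alpha\varphi'$ on the input range. For a given value of $\int\varphi'$, the integral in (8) is smallest when $\varphi'=1$ on an interval adjacent to the second argument. Hence, for $z,z'$ in the input range,

$$B_f(z,z')\ge\alpha B_\varphi(z,z')\ge\frac\alpha2\big(\varphi(z')-\varphi(z)\big)^2.$$

Summing over at most $T$ steps from $s$ to $t$ gives

$$W\ge\frac{\alpha}{2T}\big(\varphi(t)-\varphi(s)\big)^2.$$

Write $G_\varphi,Q_\varphi,R_\varphi$ for the quantities attached to $(w,\varphi)$, and use the subscript $\mathrm{id}$ for the identity function. If $\xi\le cG_\varphi$, then (13) gives $\widehat Q_\varphi,\widehat R_\varphi\ge G_\varphi/2$ and $\widehat Q_{\rm id},\widehat R_{\rm id}\le2$. By the Cauchy–Schwarz inequality and (11),

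$$\sum_k\lambda_k\,\mathbb E_r\big(\varphi(t)-\varphi(s)\big)^2\ \ge\ \frac{\big[2\rho(\widehat Q_\varphi+\widehat R_\varphi)\big]^2}{2\rho(\widehat Q_{\rm id}+\widehat R_{\rm id})}\ \ge\ \frac{\rho\,G_\varphi^2}{2}.$$

Thus $\overline W\ge\alpha\rho\,G_\varphi^2/(4T)$.

In case (a), take $\varphi=f$ and $\alpha=1$. Then $\overline W\ge\rho G^2/(4T)$. Since $G\ge1/D$, inequality (21) holds with $\xi=c/(D^3T^2)$.

In case (b), let $\varphi'$ be the indicator of the given interval, and take $\alpha=\kappa G$. By (4), $G_\varphi\ge\kappa/50$, so $\overline W\ge c\kappa^3\rho\,G/T$. Inequality (21) holds with $\xi=c\kappa^6/(DT^2)$.

*Case (c).* Here $\rho=1/N$. Consider a pattern with input $t>1/2$, and the path that starts from the cue in which bit $i$ is wrong. Discard the steps that change nothing. By (8), a step that flips neuron $j$ and ends at an input above $3/8$ contributes at least

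$$\frac{\kappa G}{2}\min\big(2|w_j|,\tfrac18\big)^2$$

to $W$.

Take the longest final run of steps that all end above $3/8$. If this run is the whole path, it contains a flip of neuron $i$. Otherwise the run starts at an input of at most $3/8$ and ends above $1/2$. The set $S$ of neurons on which its first and last states differ then satisfies $\sum_{j\in S}2|w_j|\ge1/8$. Consequently

$$\sum_{j\in S}\min\big(2|w_j|,\tfrac18\big)\ge\frac18,\qquad\text{and so}\qquad\sum_{j\in S}\min\big(2|w_j|,\tfrac18\big)^2\ge\frac1{64N}.$$

Every neuron of $S$ flips at least once during the run. In both situations,

$$W\ge\frac{\kappa G}{128}\min\big(w_i^2,1/N\big). \tag{22}$$

To average (22) over $i$, let $n_1$ be the number of coordinates with $w_i^2\ge1/N$. Let $\ell_1$ be the sum of their absolute values, and let $\ell_2=\ell-\ell_1$. By the Cauchy–Schwarz inequality, $n_1\ge\ell_1^2$, and the squares of the remaining coordinates sum to at least $\ell_2^2/N$. Therefore

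$$\sum_i\min\big(w_i^2,1/N\big)\ge\frac{\ell_1^2+\ell_2^2}{N}\ge\frac\sigma2. \tag{23}$$

It remains to show that the patterns with $t>1/2$ carry a constant total $\lambda$-weight, which we call $\pi$. Let $\psi\in\mathcal L$ have slope 1 on $[1/2,3/4]$ and slope 0 elsewhere. By (4) and (13), for small $\xi$ we have $\widehat P_\psi\ge1/400$ and $\widehat P_{\rm id}\le2$. Since $t\psi(t)\le\frac14|t|\,\mathbf 1\{t>1/2\}$, the Cauchy–Schwarz inequality gives

$$\frac1{400}\le\frac14\sqrt{2\pi}.$$

Hence $\pi\ge c$. Combining this with (22) and (23) gives $\overline W\ge c\kappa\sigma\rho\,G$. Since $\sigma^2G\ge1/D$, inequality (21) holds with $\xi=c\kappa^2/D$.

*Case (d).* The path from the cue in which bit $i$ is wrong must flip neuron $i$. By (8), that step contributes at least $2w_i^2/D$ to $W$. Averaging over $i$ and using $\sum\lambda_k\ge1/2$ gives $\overline W\ge\rho/D$. Since $e\le2C_0\sqrt\xi$, inequality (21) holds with $\xi=c/D^2$. ∎
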